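# OPTIMAL BOUNDS FOR GRAPH $K_n$-COLORING WITH SPARSE SETS OF CLIQUES

Claude

*Autonomous unpublished manuscript*

**Abstract.** $K_n$-Coloring asks for a proper coloring of a graph that puts few distinct sets of colors ("flags") on a given set of $n$-cliques. We determine the worst case and the approximability exponent of this problem for sparse sets of cliques. Fix $n\ge2$, $D\ge2$, $\varepsilon>0$ and a rational $m$ with $1/(n-1)\le m\le D/n$. Suppose that each vertex lies in at most $D$ of the cliques, and that any $s$ vertices contain at most $ms$ of them. If the graph has maximum degree $\Delta$, a randomized algorithm finds, in expected polynomial time, a proper coloring with at most $(1+\varepsilon)\Delta+1$ colors and $O(\Delta^{n-1/m})$ flags, whatever the number of vertices. Some instances need $\Omega(\Delta^{n-1/m})$ flags, and no polynomial algorithm has ratio $\Delta^{n-1/m-\varepsilon}$ for all large $\Delta$ unless $NP\subseteq BPP$.

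**Résumé.** Nous étudions la $K_n$-coloration lorsque chaque sommet appartient à au plus $D$ des cliques données et que leur densité est au plus un rationnel fixé $m\in[1/(n-1),D/n]$. Pour un graphe de degré maximal $\Delta$, un algorithme probabiliste utilise au plus $(1+\varepsilon)\Delta+1$ couleurs et $O(\Delta^{n-1/m})$ drapeaux. Cet ordre est optimal, et l'exposant du rapport d'approximation ne peut être amélioré, sauf si $NP\subseteq BPP$.

**Keywords:** Discrete optimization, frequency assignment, graph coloring, approximability, universal hypergraphs, local lemma.

## 1. Introduction

Meurdesoif and Rottembourg [9] introduced $K_n$-Coloring as a preprocessing step for frequency hopping. Radio networks are the vertices of a graph, and two networks are adjacent when they may interfere. A vehicle that serves $n$ networks gives an $n$-clique. Networks of the same color are merged, and the cost of the later simulations depends on how many different kinds of vehicles remain.

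Formally, an instance is a graph $G=(V,E)$ with a non-empty set $T$ of $n$-cliques. Under a proper coloring of $G$, the *flag* of a clique is its set of $n$ colors. We write $\mathrm{fl}(G,T)$ for the least possible number of distinct flags on $T$. The paper [9] transfers the hardness of the chromatic number to this problem, and proposes relaxations built on the semidefinite method of Karger *et al.* [8]. It does not determine how many flags may be needed, or how many an efficient algorithm can guarantee.

We answer both questions when $T$ is sparse. The *load* of $T$ is the largest number of its cliques through one vertex. Its *density* is at most $m$ if every $S\subseteq V$ contains at most $m|S|$ of its cliques. Load $D$ implies density at most $D/n$. Throughout, we fix integers $n,D\ge2$ and a rational $m=a/b$ with

$$\frac1{n-1}\le m\le\frac Dn,\qquad\text{and we put}\qquad \gamma=n-\frac1m .$$

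An instance is *sparse* if it has load at most $D$ and density at most $m$. Implicit constants may depend on $n$, $D$, $m$ and $\varepsilon$.

If $G$ has maximum degree $\Delta$, greedy coloring guarantees $O(\Delta^n)$ flags. We prove that the worst case for sparse instances is $\Theta(\Delta^\gamma)$, and that this can be attained with $(1+\varepsilon)\Delta+1$ colors. Unless $NP\subseteq BPP$, the number $\gamma$ is also the best possible exponent for the approximation ratio. When only the load is prescribed, the exponent is $n-n/D$. For triangles with load 2, for example, it is $3/2$.

One special case is well studied. If $G$ is a disjoint union of complete graphs, the flags must form a hypergraph containing a copy of the part of $T$ in each component. This is the problem of sparse *universal hypergraphs*. Alon and Capalbo [2] found the optimal order for graphs of bounded degree. Alon *et al.* [3] introduced the density condition, and Nenadov [11] came within a power of the logarithm for hypergraphs of bounded degree. Chen, Hou and Liu [4] have since obtained the optimal order for all $m>1/(n-1)$, with no bound on the load and no extra vertices.

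These results bound the size of the components of $G$, whereas we only bound its degree. One cannot pass from one setting to the other by first coloring $G$ with $\Delta+1$ colors, because the image of $T$ may then be dense. The two settings also behave differently: in ours, the bound on the load cannot be dropped (see the concluding remarks).

From [2, 3, 11] we take the plan of building each color from several coordinates, with one forest per coordinate. Our lower bound adapts the counting of lifts in [3]. The main new ingredient is Theorem 2. It labels a forest of any size by the nodes of a digraph of constant out-degree, and splits the degrees of an unrelated graph almost perfectly, down to a constant.

In the first part, we prove the lower bound and the hardness result. In the second part, we model the cliques by forests, and in the third we label these forests. The fourth part assembles the coloring. The fifth draws a consequence for the hypergraph relaxation of [9].

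## 2. Lower bounds and approximability

We transform a graph $G_0$, with vertex set $U$ of size $M$, into a random sparse instance. Let $W=bn$ and $J=an=mW$. The elements of $\mathbb Z_W$ are called *types*. For $0\le j<J$, let

$$e_j=\{\lfloor j/m\rfloor,\ \lfloor j/m\rfloor+1,\ \dots,\ \lfloor j/m\rfloor+n-1\}\subseteq\mathbb Z_W .$$

A *layer* has vertex set $\mathbb Z_W\times U$, with a copy of $G_0$ on the vertices of each type. For every $j$ and every $x\in e_j$, we choose independently a uniform bijection $\pi_{j,x}:\{1,\dots,M\}\to U$. We then turn each set

$$K_{j,u}=\{(x,\pi_{j,x}(u)):x\in e_j\},\qquad 1\le u\le M,$$

into a clique and put it in $T$. The instance $(G,T)$ is the disjoint union of $M^n$ independent layers.

**Proposition 1.** *This instance is sparse, and every vertex lies in a clique of $T$. The maximum degree of $G$ is at most $M-1+(n-1)D$, and $\mathrm{fl}(G,T)\le J\chi(G_0)^n$.*

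*Proof.* A type $x$ belongs to $e_j$ exactly when $j$ lies, modulo $J$, in $[m(x-n+1),m(x+1))$. This interval has length $nm>1$. So each vertex lies in at least one and at most $\lceil nm\rceil\le D$ cliques, which also gives the degree bound.

For the density, let $K_{j,u}$ send to its vertex of type $x\in\{0,\dots,W-1\}$ a weight equal to the length of $[j/m,(j+1)/m)\cap[x,x+1)$. Since $1/m\le n-1$, each clique sends a total of $1/m$. Each vertex receives a total of 1. Hence a set $S$ contains at most $m|S|$ cliques.

Finally, let $c$ be an optimal coloring of $G_0$, and give $(x,u)$ the color $(x,c(u))$ in every layer. This coloring is proper, and each $j$ contributes at most $\chi(G_0)^n$ flags. □

**Proposition 2.** *Let $\alpha$ be the independence number of $G_0$. If $M$ is large enough, then with probability at least $1-2^{-M}$,*

$$\mathrm{fl}(G,T)>\frac1{2\,n!}\left(\frac M{e\alpha}\right)^{\gamma}.$$

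*Proof.* Let $f\le M^n$ be the integer part of the right-hand side. We may assume $f\ge1$. A coloring with at most $f$ flags uses at most $nf$ colors. After renaming the colors, its flags belong to a list of $f$ subsets of size $n$ of $\{1,\dots,nf\}$. There are at most $(nf)^{nf}$ such lists.

Fix a list and a layer. A *transcript* chooses, for each pair $(j,u)$, a member of the list and an assignment of its colors to the types in $e_j$. There are at most $(n!f)^{JM}$ transcripts. For each pair $(j,x)$ with $x\in e_j$, a transcript prescribes a word of $M$ colors, which must be read on the vertices of type $x$ in the order $\pi_{j,x}$. If the transcript comes from a proper coloring, no color occurs more than $\alpha$ times in a word.

Fix such a transcript, and reveal one bijection for each type. This determines the coloring of the layer. The other $nJ-W=\gamma J$ bijections are independent of it. If the color classes in a type have sizes $n_1,n_2,\dots\le\alpha$, a bijection of that type produces its prescribed word with probability at most

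$$\frac{n_1!\,n_2!\cdots}{M!}\le\frac{\alpha^M}{M!}\le\left(\frac{e\alpha}M\right)^M .$$

So the layer has a proper coloring with all flags in the list with probability at most

$$\left[n!\,f\,(e\alpha/M)^\gamma\right]^{JM}\le2^{-M}.$$

The layers are independent. The probability that some list serves them all is therefore at most $(nM^n)^{nM^n}2^{-M^{n+1}}$, which is below $2^{-M}$ for large $M$. □

We combine this with the gap theorem of Feige and Kilian [5] (see also Zuckerman [12]). For every $\eta>0$, it is NP-hard under randomized reductions to distinguish $M$-vertex graphs with $\chi\le M^\eta$ from those with $\alpha\le M^\eta$.

**Theorem 1.**

*(i) For every large $\Delta$, some sparse instance of maximum degree at most $\Delta$ needs $\Omega(\Delta^\gamma)$ flags, however many colors are used.*

*(ii) Let $0<\varepsilon<1$. Unless $NP\subseteq BPP$, no polynomial algorithm, even randomized, approximates $K_n$-Coloring within $O(\Delta^{\gamma-\varepsilon})$ on all sparse instances, where $\Delta$ is the maximum degree of the input.*

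*Proof.* For (i), take for $G_0$ the complete graph on $M=\Delta+1-(n-1)D$ vertices.

For (ii), take $\eta=\varepsilon/(4n)$. The construction runs in polynomial time, and $\Delta\le2M$ for large $M$. If $\chi(G_0)\le M^\eta$, the optimum is at most $JM^{n\eta}$. If $\alpha\le M^\eta$, it is $\Omega(M^{\gamma-n\eta})$ with high probability. The quotient of these bounds is $\Omega(M^{\gamma-\varepsilon/2})$, so the algorithm would distinguish the two cases. □

## 3. Modeling the cliques by forests

The next lemma is a variant of the decompositions in [3, Lemma 3.1] and [11, Lemma 2.1]. We give a short proof. In a rooted forest, a vertex counts as its own descendant at distance 0.

**Lemma 1.** *For a sparse instance, one can compute in polynomial time rooted forests $F_1,\dots,F_a$ on $V$, and partitions $\mathcal P_1(K),\dots,\mathcal P_a(K)$ of each $K\in T$, such that:*

*(i) every vertex has at most $(n-1)D$ children in each forest;*

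*(ii) the $a$ partitions of $K$ have $na-b$ blocks in total;*

*(iii) each block of $\mathcal P_i(K)$ consists of descendants in $F_i$ of a single vertex, at distance at most 4 from it.*

*Proof.* Give each clique $b$ tokens, to be placed on its own vertices. For every $T'\subseteq T$, the density condition gives $b|T'|\le a\,|\bigcup T'|$. By Hall's theorem, the tokens can be placed so that no vertex holds more than $a$ of them.

Since $b\le(n-1)a$, we can divide the tokens of each clique into at most $n-1$ groups of size at most $a$. The tokens are then the edges of a bipartite multigraph between groups and vertices, of maximum degree at most $a$. By König's theorem, we can number them with $1,\dots,a$ so that no number is repeated in a group or at a vertex.

Fix a number $i$. A clique $K$ has at most $n-1$ tokens numbered $i$, and they lie on distinct vertices. Choose a vertex $r\in K$ holding none of them, and draw an arc from each holder to $r$. The holders and $r$ form one block of $\mathcal P_i(K)$, and the other blocks are singletons. Each token lowers the number of blocks by one, which proves (ii).

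The arcs for the number $i$ form a loopless digraph with out-degrees at most 1 and in-degrees at most $(n-1)D$. We read each arc as pointing to a parent. Each component contains at most one cycle $x_1,\dots,x_l$. As in [3], we replace this cycle by the path $x_1,x_l,x_2,x_{l-1},\dots$, rooted at $x_1$. The result is a rooted forest $F_i$. No in-degree has increased, so (i) holds.

The ends of every original arc are at distance at most 2 in $F_i$. So each block lies within distance 2 of one of its vertices. The grandparent of that vertex, or the root of its tree if it has no grandparent, satisfies (iii). □

## 4. Probabilistic labeling of a forest

### 4.1. One splitting step

We use two standard tools.

* Finner's inequality [6]. Let the $g_u$ be non-negative functions of independent random variables, each variable being read by at most $\rho$ of them. Then $\mathbb E\prod_u g_u\le\prod_u(\mathbb E g_u^\rho)^{1/\rho}$.
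* The algorithmic local lemma [10]. Consider bad events determined by independent variables. Suppose that each has probability at most $1/(ed)$ and shares variables with at most $d-1$ others, where $d\ge2$. Then repeatedly resampling the variables of a bad event that holds leads to an outcome avoiding them all. The expected number of resamplings is at most the number of events.

The tail estimate in the next proof is the usual one for read-$\rho$ families [7].

**Lemma 2.** *Let $t\ge1$, $R\ge2$ and $0<\delta\le1$, and let $H$ be a graph of maximum degree at most $tR$. Suppose that each vertex computes a label, from a common set of at most $R$ labels, by reading some members of a family of independent random variables. Assume that:*

*(a) at each vertex, each label has probability at most $p$;*

*(b) each vertex reads at most $L$ variables, and each variable is read by at most $L$ vertices;*

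*(c) each variable is read by at most $\rho$ neighbors of any one vertex.*

*If*

$$\delta^2pR\ \ge\ 3\rho\ln(eR^3L^2),\tag{1}$$

*then there is an outcome in which every vertex has at most $(1+\delta)ptR$ neighbors with its own label. It is found after at most $|V(H)|$ resamplings in expectation.*

*Proof.* Put $\mu=ptR$ and $Y=eR^3L^2$. Let $X$ count the neighbors of a fixed vertex $v$ that receive a fixed label. Finner's inequality gives $\mathbb E(1+\delta)^{X/\rho}\le e^{\delta\mu/\rho}$. By Markov's inequality and (1),

$$\Pr[X>(1+\delta)\mu]\le\exp\Big(-\frac\mu\rho\big((1+\delta)\ln(1+\delta)-\delta\big)\Big)\le e^{-\delta^2\mu/(3\rho)}\le Y^{-t}.$$

The bad event at $v$ is that some label occurs on more than $(1+\delta)\mu$ neighbors of $v$. Its probability is at most $RY^{-t}$.

This event reads at most $tRL$ variables, and each variable is read by at most $tRL$ bad events. So we may take $d=(tRL)^2$. Since $Y>e^2$, we have $ed\cdot RY^{-t}=t^2Y^{1-t}\le1$, and the local lemma applies. □

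### 4.2. Splitting down to constant degree

A *$\Gamma$-labeling* of a rooted forest maps its vertices to the nodes of a digraph $\Gamma$ (loops are allowed), so that there is an arc from the label of each parent to the label of each of its children.

Our labels consist of shift registers. A child copies the registers of its parent, shifts in a few new bits and discards the oldest ones. Lemma 2 lets one register lower the degree considerably, but not to a constant. Repeated splitting with summable errors, as in Alon [1], does reach a constant. However, it needs an unbounded number of registers, and updating them all would make the out-degree of $\Gamma$ unbounded.

We therefore add a *clock*, which makes the registers take turns. We also add an *address*, which ensures that few of the remaining neighbors of a vertex read the same bit. Both are random and take their full share in splitting the degrees, so almost no labels are wasted.

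**Theorem 2.** *For every integer $B\ge2$ and every $\varepsilon>0$ there are constants $A=A(B)$ and $C=C(B,\varepsilon)$ with the following property. For every power of two $q\ge C$ there is a digraph $\Gamma_q$, with $q$ nodes and out-degrees at most $A$, such that:*

*if $F$ is a rooted forest on $V$ with at most $B$ children per vertex, and $H$ is a graph on $V$ of maximum degree at most a real number $\Delta\ge Cq$, then $F$ has a $\Gamma_q$-labeling in which every vertex shares its label with at most $(1+\varepsilon)\Delta/q$ of its neighbors in $H$.*

*The labeling can be found in expected time polynomial in $|V|$ and $q$.*

*Proof.* **Parameters.** Let $\beta=\lceil\log_2B\rceil$. Choose $i_0$ such that $\prod_{i\ge i_0}(1+2^{-i})\le\sqrt{1+\varepsilon}$ and

$$4^{-i}\,2^{2^i}\ \ge\ 3\cdot2^{2i+1}\ln\big(e\,2^{3\cdot2^{i+1}}B^{2^{2i+2}}\big)\qquad\text{for all } i\ge i_0.\tag{2}$$

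This is possible because the right-hand side of (2) is $O_B(16^i)$. Define $s$ and $t$ by $q=2^{s-2^{i_0}}$ and $\Delta=t2^s$. Let $P=2^k$ be the least power of two with $P\ge5\log_2s$, and put

$$h=\Big\lfloor\frac s{16\beta}\Big\rfloor,\qquad s_1=s-8\beta h-k\ \ge\ \frac s2-k .$$

By taking $C$ large, we ensure that $t\ge1$ and that $s$ is as large as we wish in terms of $B$ and $\varepsilon$. In particular,

$$k>i_0,\qquad P^4\le h,\qquad P<s_1\le32\beta h,\qquad \Big(1+\frac1s\Big)^2\Big(1+\frac2P\Big)\le\sqrt{1+\varepsilon}.$$

Attach a path of $3h$ auxiliary vertices above each root. They only carry random variables and need no labels. Write $v^{(j)}$ for the $j$-th ancestor of $v$, with $v^{(0)}=v$. Number the children of each vertex with distinct integers $c(\cdot)\in\{0,\dots,B-1\}$.

We choose the parts of the label in turn. After each step we fix the variables of that step, and we delete from $H$ the edges whose ends have received different values.

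**Step 1: address and clock.** Each vertex $z$ draws a uniform pair $(\xi_z,\zeta_z)\in\mathbb Z_{2^{8\beta}}\times\{0,1\}$. Put $\sigma(v)=\xi_{v^{(1)}}+c(v)$, so that siblings have different symbols $\sigma$. The *address* of $v\in V$ is

$$\big(\sigma(v^{(0)}),\dots,\sigma(v^{(h-1)})\big).$$

It is uniform on $2^{8\beta h}$ values. Since the symbols determine a downward path from any given vertex, we have:

($*$) *for every vertex $z$ and every $j\le h$, at most one descendant of $z$ at distance $j$ has any given address.*

Next, define the integer

$$\tau(v)=2\,\mathrm{depth}(v)+\sum_{0\le j<P^4}\zeta_{v^{(j)}}$$

for every vertex with enough ancestors. From a parent to a child, $\tau$ increases by 1, 2 or 3. The *clock* of $v$ is $\tau(v)\bmod P$. It is independent of the address.

The clock is almost uniform. Indeed, the binomial distribution of the sum is unimodal, and its atoms are at most $P^{-2}$. In a given residue class modulo $P$, set aside the two points surrounding a mode. Every other point has probability at most the average over the $P$ consecutive integers that start at it and run towards the mode. These intervals are disjoint. So the class has probability at most $1/P+2/P^2$.

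Apply Lemma 2 to the pair (address, clock), with

$$R=2^s,\qquad p=\Big(1+\frac2P\Big)2^{s_1-s},\qquad\delta=\frac1s,\qquad\rho=L=B^{h+1}\le2^{s/8}.$$

The left-hand side of (1) is at least $2^{s/2}/(Ps^2)$, and its right-hand side is $O(s2^{s/8})$. So (1) holds for large $s$. The remaining graph has maximum degree at most $t_12^{s_1}$, where $t_1=(1+1/s)(1+2/P)\,t$.

From now on, all the neighbors of a vertex have the same address. By ($*$), if a variable stored at $z$ is read only by descendants at distance less than $\rho\le h$, then it satisfies condition (c) of Lemma 2.

**Step 2: the fast register.** Each vertex draws a string of $32\beta$ uniform bits, regarded as one variable. The *fast register* of $v$ consists of the first $s_1-P$ bits of the concatenated strings of $v^{(0)},\dots,v^{(h-1)}$. Apply Lemma 2 with $t_1$ in place of $t$, and with

$$R=2^{s_1},\qquad p=2^{P-s_1},\qquad\delta=\frac1s,\qquad\rho=h,\qquad L=B^{h+1}.$$

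The left-hand side of (1) is $2^P/s^2\ge s^3$, and its right-hand side is $O(s^2)$. The remaining graph has maximum degree at most $t_22^{P}=t_22^{2^k}$, where $t_2=(1+1/s)\,t_1$.

**Step 3: the slow registers.** We treat $i=k-1,k-2,\dots,i_0$ in this order. Call a vertex $z$ *$i$-active* if the interval $(\tau(z^{(1)}),\tau(z)]$ contains an integer congruent to $2^i$ modulo $2^{i+1}$. This has already been decided in Step 1. Two facts follow.

* A vertex is $i$-active for at most three values of $i$. Its interval contains at most three integers, and each of them serves at most one $i$.
* Any $2^{i+1}$ consecutive vertices of a downward path include an $i$-active one, because their intervals cover at least $2^{i+1}$ consecutive integers.

Each $i$-active vertex draws a new uniform bit. *Register $i$* of $v$ lists the bits of the first $2^i$ vertices that are $i$-active among $v^{(0)},v^{(1)},\dots$ By the second fact, these vertices are at distance less than $2^{2i+1}\le P^2\le h$ from $v$.

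Suppose that the current maximum degree is at most $t'2^{2^{i+1}}$ with $t'\ge1$, as it is for $i=k-1$. Apply Lemma 2 with $t'$ in place of $t$, and with

$$R=2^{2^{i+1}},\qquad p=2^{-2^i},\qquad\delta=2^{-i},\qquad\rho=2^{2i+1},\qquad L=B^{\rho}.$$

Here condition (1) is exactly (2). The degree falls to at most $(1+2^{-i})\,t'\,2^{2^i}$, so we can go on to $i-1$. After register $i_0$, it is at most

$$t_2\,2^{2^{i_0}}\prod_{i\ge i_0}(1+2^{-i})\ \le\ (1+\varepsilon)\,t\,2^{2^{i_0}}=(1+\varepsilon)\frac\Delta q .$$

**The digraph.** A node of $\Gamma_q$ consists of an address, a clock and the contents of all the registers. Its length in bits is

$$8\beta h+k+(s_1-P)+\sum_{i=i_0}^{k-1}2^i=s-2^{i_0}=\log_2q .$$

An arc performs the following update:

1. it shifts one symbol into the address;
2. it advances the clock by 1, 2 or 3;
3. it shifts $32\beta$ bits into the fast register;
4. it shifts one bit into register $i$ whenever this advance makes the child $i$-active.

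Since $2^{i+1}$ divides $P$, the old clock and the advance determine the registers concerned in item 4, and there are at most three of them. So the out-degrees are at most $A=2^{8\beta}\cdot3\cdot2^{32\beta}\cdot2^3$. By construction, the label of a child is obtained from that of its parent by such an update.

Finally, Lemma 2 is used at most $k+2$ times, and each bad event can be tested and resampled in polynomial time. □

## 5. The coloring algorithm

We can now state the main result.

**Theorem 3.** *For every $\varepsilon>0$, every sparse instance of maximum degree $\Delta$ has a proper coloring with at most $(1+\varepsilon)\Delta+1$ colors and $O(\Delta^{n-1/m})$ flags. The implicit constant depends only on $n$, $D$, $m$ and $\varepsilon$. Such a coloring can be found in expected polynomial time.*

*Proof.* We may assume $\varepsilon\le1$. Choose $\varepsilon'>0$ with $(1+\varepsilon')^a\le1+\varepsilon/2$. Let $A$ and $C$ be given by Theorem 2 for $B=(n-1)D$ and $\varepsilon'$. We enlarge $C$ so that it is a power of two and $C\ge2/\varepsilon$.

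If $\Delta<C^{a+1}$, a greedy coloring with $\Delta+1$ colors has $O(1)$ flags. Otherwise, let $q\ge C$ be the largest power of two with $Cq^a\le\Delta$, and put

$$\Delta_i=(1+\varepsilon')^i\,\Delta/q^i\qquad(0\le i\le a).$$

Then $\Delta_i\ge Cq$ for $i<a$, and $\Delta_a\le2^{a+1}C$.

Compute the forests of Lemma 1, and let $H_0=G$. For $i=1,\dots,a$, apply Theorem 2 to $F_i$ and $H_{i-1}$, with degree bound $\Delta_{i-1}$. Call the labeling $\lambda_i$, and let $H_i$ consist of the edges of $H_{i-1}$ whose ends have the same value of $\lambda_i$. Then $H_i$ has maximum degree at most $\Delta_i$.

Let $g$ be a greedy coloring of $H_a$ with at most $\Delta_a+1$ colors. We give each vertex $v$ the color

$$\big(\lambda_1(v),\dots,\lambda_a(v),g(v)\big).$$

This coloring is proper, because an edge whose ends agree on all the $\lambda_i$ belongs to $H_a$. The number of colors is at most

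$$q^a(\Delta_a+1)\le(1+\varepsilon/2)\Delta+\Delta/C\le(1+\varepsilon)\Delta .$$

It remains to count the flags. Order the vertices of each clique $K\in T$ arbitrarily. By Lemma 1, its flag is determined by:

* the partitions $\mathcal P_1(K),\dots,\mathcal P_a(K)$, viewed as partitions of $\{1,\dots,n\}$, which gives at most $n^{na}$ choices;
* for each of the $na-b$ blocks, the label of the common ancestor in the corresponding forest, which gives $q$ choices per block;
* for each vertex of $K$ and each $i$, a walk of length at most 4 in $\Gamma_q$ from the label of that ancestor, which gives at most $5A^4$ choices per pair;
* the $n$ values of $g$.

So the number of flags is at most

$$n^{na}\,(5A^4)^{na}\,(2^{a+1}C+1)^n\;q^{na-b}.$$

Since $q^{na-b}=(q^a)^\gamma\le\Delta^\gamma$, the theorem follows. □

Every instance needs at least one flag. Together with Theorem 1, this gives:

**Corollary 1.** *The largest value of $\mathrm{fl}(G,T)$ over sparse instances of maximum degree at most $\Delta$ is $\Theta(\Delta^{n-1/m})$. On sparse instances, $K_n$-Coloring has a randomized $O(\Delta^{n-1/m})$-approximation, and no smaller exponent is possible unless $NP\subseteq BPP$. For the class of all instances of load at most $D\ge2$, the exponent is $n-n/D$.*

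## 6. The relaxation through hypergraph coloring

The lower bound proposed in [9, Proposition 8] is the chromatic number $\chi_T$ of a hypergraph with vertex set $T$. Its hyperedges are the sets of cliques whose union induces a subgraph that is not $n$-colorable. The semidefinite bound of [9] relaxes $\chi_T$ further. We show that a polynomial factor can already be lost in the first relaxation.

**Proposition 3.** *Every instance of load at most $D$ and maximum degree $\Delta$ satisfies $\chi_T\le nD\Delta$. Consequently, there are sparse instances of arbitrarily large maximum degree $\Delta$ with*

$$\mathrm{fl}(G,T)/\chi_T=\Omega(\Delta^{\,n-1-1/m}).$$

*Proof.* Say that two cliques of $T$ conflict if a vertex of one is adjacent to a vertex of the other. Intersecting cliques conflict, since $n\ge2$. A clique conflicts with at most $nD\Delta$ cliques, itself included. So $T$ can be divided greedily into $nD\Delta$ classes without conflicts between distinct members. Each class induces a disjoint union of $n$-cliques, and therefore contains no hyperedge. The second claim follows from Theorem 1(i). □

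## Concluding remarks

The bound on the load cannot be removed from Theorem 3. Take $n=2$ and a complete graph on $M$ hubs. Join each hub to a private complete graph on $M$ further vertices, and let $T$ consist of the joining edges. Then $T$ is a forest and $\Delta=2M-1$. The hubs have $M$ different colors, and each of these colors belongs to at least $M$ flags. So at least $M^2/2$ flags are needed, although the density is below 1.

Nenadov [11, Conjecture 5.1] conjectures that good expanders of constant degree have a property related to Theorem 2: every bounded-degree tree, partitioned into parts that are small compared with the expander, should map to it injectively on each part. Our digraph is built for the purpose, and we do not settle that conjecture.

Three questions remain open. Can Theorem 3 be achieved with exactly $\Delta+1$ colors, as [4] does for disjoint unions of complete graphs when $m>1/(n-1)$? Can the algorithm be made deterministic? Finally, our hard instances have growing degree: does the hardness persist for each large fixed $\Delta$?
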